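# Likelihood surface estimation with PARIS particle Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-space models are commonly fitted using particle estimates of the score. The PARIS particle Gibbs (PPG) sampler computes such an estimate from $N$ particles and $M$ backward draws per particle. We ask what the same draws reveal about the likelihood at other parameter values. The PPG score is the gradient of a random surface that can be evaluated anywhere at linear cost, and we identify this surface on long records under strong mixing. Per observation, it converges to the true log-likelihood ratio exactly when the relative entropy rate between the two smoothing distributions is at most $\log M$. Elsewhere it converges to an entropy-constrained variational bound. One backward draw therefore gives the EM auxiliary function, while two give the likelihood itself on a neighbourhood that does not shrink as the record grows. We also determine the exponent of the error in $N$, which can be governed by rare stretches of data. Finally, maximising the surface gives a learning algorithm without step sizes. It finds an approximate local maximum in a number of sweeps independent of both the accuracy and the record length.

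## 1 Introduction

In most hidden Markov models (HMMs), neither the likelihood nor the posterior law of the hidden path has a closed form, and both are approximated by sequential Monte Carlo. Learning relies on posterior expectations of additive functionals

$$h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}),\tag{1}$$

such as the score and the auxiliary function of the EM algorithm.

The PARIS algorithm estimates these expectations by attaching $M$ backward draws to each of $N$ particles. One draw degenerates, two are stable, and further draws only improve constants (Olsson and Westerborn, 2017; Dau and Chopin, 2023). Cardoso et al. (2023) run PARIS on a conditional particle filter. The resulting PPG sampler is unbiased at stationarity, and they use it for stochastic gradient ascent. Its path chain is now known to mix in $O(\log t)$ sweeps for large fixed $N$ (Karjalainen et al., 2023).

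In this learning scheme, a sweep contributes to one gradient and is then discarded. Yet its backward draws form a graph with $NM^t$ paths, all of which can be reweighted to another parameter in $O(NMt)$ operations. This suggests a question that, to our knowledge, has not been considered: *for which $\theta'$ does a sweep run at $\theta$ give the right likelihood?*

The answer depends on $M$ in a way that additive functionals do not show. Let $D$ be the relative entropy rate of the smoothing distribution at $\theta'$ with respect to the one at $\theta$. With a growing but subexponential number of particles, the log-likelihood ratio per observation is recovered **if and only if $D\le\log M$**. We find the limit on both sides of this threshold and the exponent of the error in $N$. As an application, we show that a bounded number of sweeps suffices for local likelihood maximisation.

Reweighting a fixed particle system is an old idea (Hürzeler and Künsch, 2001). Le Gland (2007) and Svensson et al. (2018) reweight ancestral lines, which is essentially the case $M=1$ without conditioning. Their guarantees concern a fixed horizon. Andrieu et al. (2021) obtain unbiased likelihood ratios from a conditional particle filter, by summing over all backward paths at cost $N^2t$ or by subsampling them. For particle filters with sparse interaction, Whiteley et al. (2016) and Sen and Thiery (2019) give sufficient conditions for stability. None of these works identifies a threshold or a limiting surface.

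Our threshold is related to the entropy criterion for importance sampling of Chatterjee and Diaconis (2018) and to that for branching random walks (Biggins, 1977). The limit has the form of the free energy of polymers on a tree (Derrida and Spohn, 1988), which Cook and Derrida (1990) proposed also for products of independent sparse matrices. We borrow the fractional-moment and convexity steps from the treatment of trees by Buffet et al. (1993). In the present setting, the edge laws and weights come from an interacting particle system with a frozen path, and the record is an arbitrary ergodic process.

Section 2 introduces the model and the graph of a sweep. Section 3 states the results on the surface, and Section 4 applies them to learning. Section 5 works out an example. The theorems are proved in the appendices.

**Notation.** We write $\mu f=\int f\,d\mu$ and $x_{a:b}=(x_a,\dots,x_b)$, and $\mathbf 1$ is a column of ones. Unless stated otherwise, $c$ and $C$ are positive constants that may change between occurrences and depend only on $\rho$ and $H$ in **A1** below. The relation $x\asymp y$ means $cy\le x\le Cy$.

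## 2 Background

### 2.1 Hidden Markov models

The hidden chain has initial law $\eta_0$ and transition densities $m_s$ with respect to a probability measure $dx$. Let $g_s(x)$ be the likelihood of state $x$ given observation $y_s$, and put $q_s(x,x')=g_s(x)m_s(x,x')$. The smoothing distribution is

$$\eta_{0:t}(dx_{0:t})=e^{-\ell_t}\,\eta_0(dx_0)\prod_{s=0}^{t-1}q_s(x_s,x_{s+1})\,dx_{s+1},$$

where $\ell_t$ is the log-likelihood. For $h_t$ as in (1), let $\eta^\lambda_{0:t}$ be the probability measure proportional to $e^{\lambda h_t}\eta_{0:t}$.

Our main example is a parametric model with $\eta_0$ fixed, in which

$$q_s=q_{s,\theta},\qquad \tilde h_s=\log(q_{s,\theta'}/q_{s,\theta}).\tag{2}$$

Then $\eta^1_{0:t}$ is the smoothing distribution at $\theta'$, and $\log\eta_{0:t}e^{h_t}=\ell_t(\theta')-\ell_t(\theta)$. Moreover, $\eta_{0:t}h_t$ is the EM auxiliary function, normalised to vanish at $\theta$.

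**A1 (strong mixing).** There are $\rho,H<\infty$ such that $0<\sup q_s\le\rho\inf q_s$ and $|\tilde h_s|\le H$ for all $s$.

We also use the model restricted to a window $[a,b]$. Set $q^\lambda_s=q_se^{\lambda\tilde h_s}$ and

$$Z_{a,b}(\lambda)=\int\prod_{s=a}^{b-1}q_s^\lambda(x_s,x_{s+1})\,dx_{a:b},\qquad \Psi_{a,b}(\lambda)=\log\frac{Z_{a,b}(\lambda)}{Z_{a,b}(0)}.$$

Let $\pi^\lambda_{a,b}$ be the probability measure with density $Z_{a,b}(\lambda)^{-1}\prod_{s=a}^{b-1}q^\lambda_s$.

### 2.2 The PPG sweep and its graph

A sweep takes a frozen path $z_{0:t}$ and generates $N\ge2$ particles $\xi_s^{1:N}$ at each time. One particle, in a uniformly chosen position, equals $z_s$. The others are drawn independently, from $\eta_0$ if $s=0$ and otherwise from the density proportional to $\sum_jq_{s-1}(\xi^j_{s-1},\cdot)$.

Given all the particles $\boldsymbol\xi$, the backward indices $J_s^{i,m}$, for $s<t$, $i\le N$ and $m\le M$, are independent, and $J_s^{i,m}$ has law

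$$\boldsymbol\Lambda_s(i,j)=\frac{q_s(\xi_s^j,\xi_{s+1}^i)}{\sum_lq_s(\xi_s^l,\xi_{s+1}^i)}.$$

Choose $I_t$ uniformly, and then set $I_s=J_s^{I_{s+1},m_s}$ with independent uniform labels $m_s$. Let $\Gamma$ be the law of $(\xi_s^{I_s})_{s\le t}$ given the sweep. It is uniform on $NM^t$ paths, counted with multiplicity, and $\Gamma h_t$ is the PPG estimator of $\eta_{0:t}h_t$. The next frozen path is obtained in the same way with all $m_s=1$.

The measure $\mathbb B=\mathbb E[\Gamma\mid\boldsymbol\xi]$ is the law of the path when $(I_s)$ is a Markov chain with transitions $\boldsymbol\Lambda_s$.

Write $\mathbb E_z$ for expectation with frozen path $z$, and $\mathbb E_\star$ when $z\sim\eta_{0:t}$. Particle Gibbs with backward sampling leaves $\eta_{0:t}$ invariant (Del Moral et al., 2016; Cardoso et al., 2023, Theorem 3). That is, for every bounded $f$,

$$\mathbb E_\star\Gamma f=\mathbb E_\star\mathbb Bf=\eta_{0:t}f.\tag{3}$$

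## 3 The likelihood surface of a sweep

### 3.1 The estimator

We study $R_t=\Gamma e^{h_t}$. It equals $N^{-1}\sum_iw_t^i$, where $w_0^i=1$ and

$$w_{s+1}^i=\frac1M\sum_{m=1}^Mw_s^{J_s^{i,m}}\exp\tilde h_s\big(\xi_s^{J_s^{i,m}},\xi_{s+1}^i\big).\tag{4}$$

In case (2), we call $\theta'\mapsto\log R_t(\theta')$ the *surface* of the sweep. It is as smooth as the model, and evaluating it requires no further simulation. Its gradient at $\theta'=\theta$ is the PPG estimate of the score.

By (3) and Jensen's inequality,

$$\mathbb E_\star R_t=\eta_{0:t}e^{h_t},\qquad \eta_{0:t}h_t\le\mathbb E_\star\log R_t\le\log\eta_{0:t}e^{h_t}.\tag{5}$$

For every $N$, the mean stationary surface thus lies between the EM function and the log-likelihood ratio.

Our first result holds for any record. For $p\ge1$, define

$$\mathsf k_{a,b}(p)=M^{-(p-1)(b-a)}\int\Big(\frac{d\pi^1_{a,b}}{d\pi^0_{a,b}}\Big)^pd\pi^0_{a,b}
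=M^{-(p-1)(b-a)}e^{\Psi_{a,b}(p)-p\Psi_{a,b}(1)}.$$

**Theorem 1.** *Assume **A1**. For all $N,M\ge2$, $t\ge1$, $p\in(1,2]$ and frozen paths $z$,*

$$\mathbb E_z\big|\log R_t-\log\eta_{0:t}e^{h_t}\big|\le C\log N\,\Big(1+N^{1-p}\sum_{0<a\le b\le t}e^{C(b-a)/N}\,\mathsf k_{a,b}(p)\Big).$$

### 3.2 The limiting surface

**A2 (ergodic record).** The observations $(Y_s)$ are stationary and ergodic, and $q_s=q(Y_s,\cdot,\cdot)$ and $\tilde h_s=\tilde h(Y_s,\cdot,\cdot)$ for fixed measurable functions $q,\tilde h$.

The observations need not come from the model. We write $\mathbf E$ for expectation over them. Appendix A.3 shows that

$$\Psi(\lambda)=\lim_{t\to\infty}t^{-1}\log\eta_{0:t}e^{\lambda h_t}$$

exists almost surely and is deterministic, convex and continuously differentiable. In case (2), $\Psi(1)$ is the log-likelihood ratio per observation and $\Psi'(0)$ is the EM function per observation. The relative entropy rate is

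$$D=\lim_{t\to\infty}t^{-1}\mathrm{KL}(\eta^1_{0:t}\,\|\,\eta_{0:t})=\Psi'(1)-\Psi(1).$$

**Theorem 2.** *Assume **A1** and **A2**, and fix $M\ge1$. Let $N,t\to\infty$ with $\log N=o(t)$. The frozen path may have any law, possibly depending on the record. Then*

$$\frac1t\log R_t\ \longrightarrow\ \mathcal Q_M:=\inf_{0<\lambda\le1}\frac{\Psi(\lambda)+(1-\lambda)\log M}{\lambda}\qquad\text{in }L^1.$$

*The limit has the following properties.*

1. *$\mathcal Q_M=\Psi(1)$ if $D\le\log M$, and $\mathcal Q_M<\Psi(1)$ otherwise.*
2. *$\mathcal Q_1=\Psi'(0)$.*
3. *Almost surely,*
$$\mathcal Q_M=\lim_{t\to\infty}\frac1t\sup\big\{\nu h_t-\mathrm{KL}(\nu\|\eta_{0:t}):\ \mathrm{KL}(\nu\|\eta_{0:t})\le t\log M\big\}.$$

In the variational view of EM (Neal and Hinton, 1998), the choice $\nu=\eta_{0:t}$ gives the auxiliary function, and the unconstrained supremum gives the log-likelihood ratio. A PPG sweep performs this optimisation, for each $\theta'$, over an entropy ball of radius $\log M$ per observation. For Lipschitz models, $D\le C|\theta'-\theta|^2$ by Lemma 1(iii). Hence $M=2$ already gives the exact limit on a fixed neighbourhood of $\theta$.

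**Remark 1.** The sweep can detect where its surface is valid. Under the conditions of Theorem 2,

$$\widehat D=\frac1t\Big\{\frac{\Gamma(h_te^{h_t})}{\Gamma e^{h_t}}-\log\Gamma e^{h_t}\Big\}\longrightarrow\min(D,\log M)$$

in probability (Appendix A.3). This statistic is computed at linear cost by replacing $\tilde h_s$ with $\lambda\tilde h_s$ in (4) and differentiating at $\lambda=1$.

### 3.3 The exponent of the error

By (5), the stationary loss per observation,

$$\Delta_N=\limsup_{t\to\infty}\frac1t\,\mathbf E\big[\log\eta_{0:t}e^{h_t}-\mathbb E_\star\log R_t\big],$$

is nonnegative. Its decay is determined by the Rényi rates

$$\bar D_p=\limsup_{L\to\infty}\frac{1}{(p-1)L}\log\mathbf E\int\Big(\frac{d\pi^1_{0,L}}{d\pi^0_{0,L}}\Big)^pd\pi^0_{0,L}.$$

The expectation over the record is inside the logarithm, so atypical stretches of data contribute.

**Theorem 3.** *Assume **A1** and **A2**. Suppose that $D>0$ and that $\bar D_p<\log M$ for some $p\in(1,2]$. Let $p_*$ be the supremum of these $p$. Then*

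$$\limsup_{N\to\infty}\frac{\log\Delta_N}{\log N}=-(p_*-1).$$

The usual exponent $1$ is therefore attained only when $p_*=2$. Closer to the threshold, the surface remains consistent but converges more slowly.

## 4 Parameter learning with the PPG surface

We return to a fixed record and put $V(\theta)=\ell_t(\theta)/t$.

**A3.** The set $\Theta\subset\mathbb R^d$ is compact. For all $s$ and $\theta,\theta'\in\Theta$, we have $0<\sup q_{s,\theta}\le\rho\inf q_{s,\theta}$ and $|\log q_{s,\theta'}-\log q_{s,\theta}|\le L^q|\theta'-\theta|$.

> **Algorithm 1: surface ascent with PPG**
>
> *Input:* a parameter $\theta_0$, any path $\zeta[0]$, and a number of sweeps $n$.
>
> For $i=0,\dots,n-1$:
> 1. Run one sweep at $\theta_i$ with frozen path $\zeta[i]$. Keep its graph and the new path $\zeta[i+1]$.
> 2. Define $\widehat V_i(\theta')=t^{-1}\log R_t(\theta')$ by (2) and (4), with $\theta=\theta_i$.
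> 3. Choose $\theta_{i+1}\in\arg\max_\Theta\widehat V_i$.
>
> *Output:* $\theta_\varpi$, where $\varpi$ minimises the observed gain $\widehat V_i(\theta_{i+1})$ over $i<n$.

**Theorem 4.** *Assume **A3**. There are $c,C>0$, depending only on $\rho$, $L^q$ and $\Theta$, such that the following holds. Let $M\ge2$ and $r=c\sqrt{\log M}$. Let $P$ be the largest number of points of $\Theta$ at mutual distances greater than $r$. Then, for all $N\ge2$, $t\ge1$ and $n\ge2P$,*

$$\mathbb E\Big[\max_{\theta\in\Theta,\ |\theta-\theta_\varpi|\le r}V(\theta)-V(\theta_\varpi)\Big]\le Cn\Big(\frac1N+\frac1t\Big)\log N.$$

With $n=2P$ and $N\le t$, a fixed number of sweeps maximises $V$ over a ball of fixed radius, up to $O(\log N/N)$.

For comparison, Cardoso et al. (2023, Theorem 2) bound the squared gradient by $O(\log n/\sqrt n)$ after $n$ iterations, with $N$ at least proportional to $t$. Their iterations are cheaper, and their error vanishes at fixed $N$. Theorem 4 gives local optimality rather than stationarity and allows $N\ll t$. It counts sweeps only and does not bound the cost of the deterministic maximisation in step 3. The number $P$ can be exponential in $d$.

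**Remark 2.** The proofs of Theorems 1, 2 and 4 apply unchanged to ordinary PARIS, which has no frozen particle. Conditioning supplies the exact relations (3) and (5), on which the lower bounds in Theorem 3 rest.

## 5 An explicit example

Let the states be independent and uniform on $\{1,2,3,4\}$ under $\eta_{0:t}$. Let the $Y_s$ be independent Bernoulli variables with mean $\delta\in(0,1)$, and take $\tilde h_s=-\beta Y_s\mathbb 1\{x_s\ne1\}$ with $\beta>0$. The alternative model thus finds a fraction $\delta$ of the observations informative. Direct calculation gives

$$\Psi(\lambda)=\delta\log\frac{1+3e^{-\lambda\beta}}4,\qquad
\bar D_p=\frac1{p-1}\log\Big\{1-\delta+\delta\,4^{p-1}\frac{1+3e^{-p\beta}}{(1+3e^{-\beta})^p}\Big\}.$$

As $\beta\to\infty$, we have $D\to\delta\log4$, and the equation $\bar D_p=\log2$ becomes $2^{p-1}=(1-\delta)/\delta$. For $M=2$ and large $\beta$, there are three regimes.

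| Informative fraction | Limit of $t^{-1}\log R_t$ | Exponent $p_*-1$ as $\beta\to\infty$ |
|---|---|---|
| $\delta<1/3$ | $\Psi(1)$ | $1$ |
| $1/3<\delta<1/2$ | $\Psi(1)$ | $\log_2\{(1-\delta)/\delta\}$ |
| $\delta>1/2$ | strictly below $\Psi(1)$ | the error does not vanish |

The Rényi rate along a typical record, $\{\Psi(p)-p\Psi(1)\}/(p-1)$, tends to $\delta\log4$ for every $p>1$. Using it in place of $\bar D_p$ would predict exponent $1$ for all $\delta<1/2$. The middle regime is therefore caused by rare clusters of informative observations.

## 6 Conclusion

For likelihood ratios, the number of backward draws determines the region on which a sweep is valid. One draw reproduces EM, and $M$ draws recover the likelihood up to relative entropy rate $\log M$. No subexponential number of particles enlarges this region.

The threshold concerns the estimator (4) and is not a lower bound for all estimators. The proofs use strong mixing throughout, so unbounded Gaussian models are not covered.

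## A. The PPG surface

### A.1 Ingredients

The proofs rest on three results, established in Section A.5. We assume **A1** throughout. The first result concerns the model.

**Lemma 1.** *Let $|\lambda|\le2$.*

*(i) The function $\psi^\lambda_{a,b}(x_a)=\int\prod_{s=a}^{b-1}q^\lambda_s\,dx_{a+1:b}$ satisfies $\psi^\lambda_{a,b}\asymp Z_{a,b}(\lambda)$. For $a\le s\le b$,*
$$|\Psi_{a,b}(\lambda)-\Psi_{a,s}(\lambda)-\Psi_{s,b}(\lambda)|\le C,\qquad|\log\eta_{0:t}e^{\lambda h_t}-\Psi_{0,t}(\lambda)|\le C.$$

*(ii) For $1\le a<b\le t$, the law of $X_{a:b}$ given $X_{0:a-1}$ under $\eta^\lambda_{0:t}$ lies between $c\pi^\lambda_{a,b}$ and $C\pi^\lambda_{a,b}$.*

*(iii) $0\le\Psi''_{a,b}(\lambda)\le C(b-a)\sup_s\|\tilde h_s\|_\infty^2$.*

The second concerns the particles. Run the chain with transitions $\boldsymbol\Lambda_s$ backwards from $I_b=i$. Let $\phi^\lambda_{a,b}(i)$ be the expectation, given $\boldsymbol\xi$, of $\exp(\lambda\sum_{s=a}^{b-1}\tilde h_s)$ along this chain. Let $\bar\phi^\lambda_{a,b}$ be its average over $i$. In particular, $\bar\phi^\lambda_{0,t}=\mathbb Be^{\lambda h_t}$.

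**Lemma 2.** *For $|\lambda|\le2$, we have $\phi^\lambda_{a,b}(i)\asymp\bar\phi^\lambda_{a,b}$. For $|\gamma|\le4$ and every $z$,*
$$\mathbb E_z\Big[\big(\bar\phi^\lambda_{a,b}\,e^{-\Psi_{a,b}(\lambda)}\big)^\gamma\Big]\le Ce^{C(b-a)/N}.$$

Taking $\gamma=\pm1$ and using Jensen's inequality gives

$$\mathbb E_z\Gamma e^{\lambda h_t}\le Ce^{\Psi_{0,t}(\lambda)+Ct/N},\qquad
\mathbb E_z\log\mathbb Be^{h_t}\ge\Psi_{0,t}(1)-C(1+t/N).\tag{6}$$

The third concerns the backward draws, with the particles held fixed. Write $\phi_s=\phi^1_{0,s}$ and define

$$\omega_s(i,j)=e^{\tilde h_s(\xi_s^j,\xi_{s+1}^i)}\frac{\phi_s(j)}{\phi_{s+1}(i)},\qquad
P_s(i,j)=\frac1M\sum_{m=1}^M\mathbb 1\{J_s^{i,m}=j\},$$

and $T_s(i,j)=P_s(i,j)\omega_s(i,j)$. By **A1** and Lemma 2,

$$\sum_j\boldsymbol\Lambda_s(i,j)\omega_s(i,j)=1,\qquad\omega_s(i,j)\asymp1,\qquad\boldsymbol\Lambda_s(i,j)\asymp1/N.\tag{7}$$

Along any path, the product of the $\omega_s$ telescopes to $e^{h_t}/\phi_t(I_t)$. Hence

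$$R_t=(\mathbb Be^{h_t})\,W,\qquad W=v_tT_{t-1}\cdots T_0\mathbf 1,\tag{8}$$

where $v_t$ is the probability row vector proportional to $\phi_t$. Given $\boldsymbol\xi$, the matrices $T_s$ are independent.

Fix $p\in(1,2]$, and set $G_s(i,j)=M^{1-p}\boldsymbol\Lambda_s(i,j)\omega_s(i,j)^p$. Define

$$\kappa_{a,b}=\|G_{b-1}\cdots G_a\mathbf 1\|_\infty,\qquad S(a,b)=\sum_{a<s\le s'\le b}\kappa_{s,s'},$$

with $\kappa_{b,b}=1$. The same telescoping, together with the first claim of Lemma 2, shows that

$$\kappa_{a,b}\le CM^{-(p-1)(b-a)}\,\bar\phi^{\,p}_{a,b}\big/(\bar\phi^{\,1}_{a,b})^p.$$

The Cauchy–Schwarz inequality and Lemma 2, with $\gamma=2$ and $\gamma=-2p$, then yield

$$\mathbb E_z\kappa_{a,b}\le Ce^{C(b-a)/N}\mathsf k_{a,b}(p).\tag{9}$$

**Proposition 1.** *There is $c_0>0$, depending only on $\rho$ and $H$, with the following property. Let $M\ge2$, and call $[a,b]$ admissible if $S(a,b)\le c_0N^{p-1}$. Cut $[0,t]$ into consecutive intervals, in a way that may depend on $\boldsymbol\xi$. If $n$ of them are admissible and the remaining ones have total length $n'$, then*
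$$\mathbb E[\log W\mid\boldsymbol\xi]\ge-C(n\log N+n').$$

### A.2 Proof of Theorem 1

Give the step ending at time $s'$ the weight $\sum_{0<s\le s'}\kappa_{s,s'}$. The total weight is $S(0,t)$, and an interval of weight at most $c_0N^{p-1}$ is admissible.

Starting from $0$, take the longest such interval, possibly empty, then one further step, and repeat. Every round except possibly the last uses weight greater than $c_0N^{p-1}$. There are thus at most $1+S(0,t)/(c_0N^{p-1})$ rounds, and Proposition 1 gives

$$-\mathbb E_z\log W\le C\log N\,\big(1+N^{1-p}\,\mathbb E_zS(0,t)\big).$$

Let $X=\log R_t-\log\eta_{0:t}e^{h_t}$. By (6), (8) and Lemma 1(i),

$$\mathbb E_zX^+\le\log(1+\mathbb E_ze^X)\le C(1+t/N),\qquad\mathbb E_zX\ge\mathbb E_z\log W-C(1+t/N).$$

Now use $|X|=2X^+-X$ and (9). The term $t/N$ is absorbed because $\mathsf k_{b,b}(p)=1$. ∎

### A.3 Proof of Theorem 2

**The function $\Psi$.** Kingman's (1968) theorem states that if $X_{a,b}$ is subadditive, stationary under an ergodic shift, and bounded in absolute value by a multiple of $b-a$, then $X_{0,t}/t$ converges almost surely to a constant. By Lemma 1(i), it applies to $\Psi_{a,b}(\lambda)+C$.

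The functions $\Psi_{0,t}/t$ are $H$-Lipschitz, so convergence holds for all $|\lambda|\le2$ simultaneously, and in $L^1$. By Lemma 1(iii), the limit is convex with Lipschitz derivative. Rescaling $\tilde h$ extends convergence and continuous differentiability to all real $\lambda$.

When convex functions converge to a differentiable limit, their derivatives converge. Therefore

$$t^{-1}\eta^\lambda_{0:t}h_t\to\Psi'(\lambda),\qquad t^{-1}\mathrm{KL}(\eta^\lambda_{0:t}\|\eta_{0:t})\to D(\lambda):=\lambda\Psi'(\lambda)-\Psi(\lambda).$$

**Properties of $\mathcal Q_M$.** On $[0,\infty)$, the function $D(\lambda)$ is continuous and nondecreasing, and $D(0)=0$. The expression minimised in the theorem has derivative $\{D(\lambda)-\log M\}/\lambda^2$. This proves properties 1 and 2.

Put $\lambda_c=\inf\{\lambda\ge0:D(\lambda)\ge\log M\}$ and $\lambda_*=\min(\lambda_c,1)$. The same derivative calculation gives

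$$\mathcal Q_M=\Psi(\lambda_*)+(1-\lambda_*)\Psi'(\lambda_*).\tag{10}$$

For property 3, recall that $\lambda\nu h_t-\mathrm{KL}(\nu\|\eta_{0:t})\le\log\eta_{0:t}e^{\lambda h_t}$. Every feasible $\nu$ therefore satisfies, for $0<\lambda\le1$,

$$\nu h_t-\mathrm{KL}(\nu\|\eta_{0:t})\le\lambda^{-1}\{\log\eta_{0:t}e^{\lambda h_t}+(1-\lambda)t\log M\}.$$

Conversely, if $\lambda=0$ or $0<\lambda<\lambda_*$, then $\eta^\lambda_{0:t}$ is feasible for large $t$. Its value per observation tends to $\Psi(\lambda)+(1-\lambda)\Psi'(\lambda)$. Letting $\lambda\to\lambda_*$ and using (10) proves the property.

**Upper bound.** In the rest of this proof, $\mathbb E$ averages over the record, the frozen path and the sweep. Since $\Gamma$ is uniform on $NM^t$ paths, subadditivity of $x\mapsto x^\lambda$ gives

$$R_t^\lambda\le(NM^t)^{1-\lambda}\,\Gamma e^{\lambda h_t},\qquad0<\lambda\le1.$$

Put $U=\{\Psi_{0,t}(\lambda)+(1-\lambda)\log(NM^t)\}/\lambda$. By (6), $\mathbb Ee^{\lambda(\log R_t-U)}\le Ce^{Ct/N}$. Hence $\mathbb E(\log R_t-U)^+\le C(1+t/N)/\lambda$. Dividing by $t$, taking the limit and optimising over $\lambda$ yields

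$$\mathbb E(t^{-1}\log R_t-\mathcal Q_M)^+\to0.$$

It remains to prove that $\liminf t^{-1}\mathbb E\log R_t\ge\mathcal Q_M$.

**Lower bound when $D<\log M$.** As $p\downarrow1$, the ratio $\{\Psi(p)-p\Psi(1)\}/(p-1)$ tends to $D$. We can therefore fix $p\in(1,2]$ such that $s^{-1}\log\mathsf k_{0,s}(p)$ has a negative limit almost surely. Lemma 1(i) gives $\log\mathsf k_{s,s'}\le\log\mathsf k_{0,s'}-\log\mathsf k_{0,s}+C$, so

$$\max_{0\le s\le s'\le L}\log\mathsf k_{s,s'}(p)=o(L)\quad\text{almost surely}.\tag{11}$$

Fix $A>0$. Cut $[0,t]$ into blocks of length $L=\lceil A\log N\rceil$ and one shorter remainder. By Markov's inequality, (9) and stationarity, each block fails to be admissible with probability at most

$$\varepsilon_N=\mathbf E\min\Big\{1,\ CN^{1-p}e^{CL/N}\sum_{0<s\le s'\le L}\mathsf k_{s,s'}(p)\Big\}.$$

By (11), the sum is $N^{o(1)}$ almost surely. Thus $\varepsilon_N\to0$ by dominated convergence. Proposition 1 gives

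$$-t^{-1}\mathbb E\log W\le C(1/A+\varepsilon_N+L/t).$$

Take the limit in $N$ and $t$, and then let $A\to\infty$. By (6) and (8), $\liminf t^{-1}\mathbb E\log R_t\ge\Psi(1)$.

**Lower bound in general.** The function $f(\lambda)=t^{-1}\mathbb E\log\Gamma e^{\lambda h_t}$ is convex. Take $0<\lambda_1<\lambda_*$ if $M\ge2$, and $\lambda_1=0$ if $M=1$. Then $\liminf f(\lambda_1)\ge\Psi(\lambda_1)$, by the preceding step applied to $\lambda_1h_t$, or trivially when $\lambda_1=0$.

For $-1<\lambda_0<\lambda_1$, (6) gives $\limsup f(\lambda_0)\le\Psi(\lambda_0)$. By convexity,

$$f(1)\ge f(\lambda_1)+(1-\lambda_1)\frac{f(\lambda_1)-f(\lambda_0)}{\lambda_1-\lambda_0}.$$

Take the lower limit, let $\lambda_0\uparrow\lambda_1$, and then let $\lambda_1\to\lambda_*$. By (10), $\liminf f(1)\ge\mathcal Q_M$. ∎

*Proof of Remark 1.* Apply Theorem 2 and (10) to $\lambda h_t$ for $\lambda>0$. The convex functions $t^{-1}\log\Gamma e^{\lambda h_t}$ converge pointwise in probability. Their limit $F$ equals $\Psi$ up to $\lambda_c$ and follows the tangent at $\lambda_c$ thereafter. Since $F$ is differentiable, the derivatives at $1$ converge too. Finally, $F'(1)-F(1)=D(\lambda_*)=\min(D,\log M)$. ∎

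### A.4 Proof of Theorem 3

Put

$$\mathcal E(p)=\limsup_{L\to\infty}L^{-1}\log\mathbf E\,\mathsf k_{0,L}(p)=(p-1)(\bar D_p-\log M).$$

This function is convex and vanishes at $1$. It is therefore negative on $(1,p_*)$.

**Upper bound.** For $p\in(1,p_*)$, the quantity $\mathbf E\,\mathsf k_{0,L}(p)$ decays exponentially in $L$. For large $N$, the sum in Theorem 1 thus has expectation $O(t)$, uniformly in $N$. Hence $\Delta_N=O(N^{1-p}\log N)$.

**A lower bound of order $1/N$.** By (3), (8) and Jensen's inequality,

$$\log\eta_{0:t}e^{h_t}-\mathbb E_\star\log R_t\ge-\mathbb E_\star\log W.$$

Condition on $\boldsymbol\xi$. Starting from $v_t$, define $U_s=v_{s+1}T_s\mathbf 1$ and $v_s=v_{s+1}T_s/U_s$, so that $W=\prod_sU_s$. Given $v_{s+1}$, the variable $U_s\asymp1$ has mean one and variance

$$\frac1M\sum_iv_{s+1}(i)^2\chi_s(i),\qquad\chi_s(i)=\sum_j\boldsymbol\Lambda_s(i,j)\{\omega_s(i,j)-1\}^2.$$

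We have $v_t(i)\ge c/N$ and $v_s\ge c\,v_{s+1}T_s$. By (7), $\mathbb E[v_s(i)\mid\boldsymbol\xi]\ge c/N$ for all $s$ and $i$. Since $x-1-\log x\asymp(x-1)^2$ for $x\asymp1$,

$$-\mathbb E[\log W\mid\boldsymbol\xi]\ge\frac{c}{MN^2}\sum_{s,i}\chi_s(i).$$

Under $\mathbb B$, each index at each time has probability at most $C/N$. Average the identity $-\sum_s\log\omega_s(I_{s+1},I_s)=\log\phi_t(I_t)-h_t$ under $\mathbb B$. Using (7) and the same estimate for $x-1-\log x$, we get

$$\log\mathbb Be^{h_t}-\mathbb Bh_t\le C+\frac CN\sum_{s,i}\chi_s(i).$$

Combining these inequalities with (3) and (6) gives

$$\Delta_N\ge\frac c{MN}\{\Psi(1)-\Psi'(0)-C/N\}.$$

Because $D>0$, the function $\Psi$ is not affine on $[0,1]$, so $\Psi(1)>\Psi'(0)$. This proves the theorem when $p_*=2$.

**A lower bound from missing segments.** Fix $L\ge1$. Consider the disjoint windows $[a_j,a_j+L]$, where $a_j=1+j(L+1)$ and $0\le j<\lfloor t/(L+1)\rfloor$. Write $\pi_j^\lambda$ for their window laws. For a constant $K$ chosen below, set

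$$E_j=\{d\pi_j^1/d\pi_j^0\ge KNM^L\},\qquad\alpha_j=\pi_j^1(E_j).$$

Then $\pi^0_j(E_j)\le\alpha_j/(KNM^L)$.

The graph has $NM^L$ segments crossing window $j$. Under $\mathbb B$, each index at time $a_j+L$ has probability at least $c/N$. Given $\boldsymbol\xi$, the expected number of segments in $E_j$ is therefore at most $CNM^L\,\mathbb B(E_j)$. By (3) and Lemma 1(ii), the graph contains such a segment with probability at most $C\alpha_j/K$.

Let $\mathcal N$ count the windows for which it does, and let $F=\sum_j\mathbb 1_{E_j}$. Every path in the graph satisfies $F\le\mathcal N$, so $R_t\le e^{\mathcal N}\Gamma e^{h_t-F}$. By (3) and Jensen's inequality,

$$\mathbb E_\star\log R_t\le\frac CK\sum_j\alpha_j+\log\eta_{0:t}e^{h_t}+\log\eta^1_{0:t}e^{-F}.$$

Successive conditioning and Lemma 1(ii) give $\eta^1_{0:t}e^{-F}\le\prod_j(1-c\alpha_j)$. Choose $K$ so large that $C/K\le c/2$. Averaging over the record, we obtain

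$$\Delta_N\ge\frac c{L}\,\mathbf E\,\pi^1_{0,L}\big(d\pi^1_{0,L}/d\pi^0_{0,L}\ge KNM^L\big)\qquad\text{for all }N\ge2,\ L\ge1.\tag{12}$$

Now suppose that $p_*<2$ and that $\Delta_N=O(N^{1-p'})$ for some $p'\in(p_*,2)$. Fix $p\in(p_*,p')$. Let $X=M^{-L}d\pi^1_{0,L}/d\pi^0_{0,L}$, evaluated at a random record and a path drawn from $\pi^1_{0,L}$.

By (12), $X\ge KN$ has probability $O(LN^{1-p'})$, uniformly in $N$ and $L$. Integrating this tail shows that the moment of $X$ of order $p-1$ is $O(L)$. That moment equals $\mathbf E\,\mathsf k_{0,L}(p)$, so $\mathcal E(p)\le0$. Convexity then makes $\mathcal E$ negative on all of $(1,p)$, contradicting the definition of $p_*$. ∎

### A.5 Proofs of intermediate results

#### A.5.1 Proof of Lemma 1

Any two values of $q_s^\lambda$ have ratio at most $\bar\rho=\rho e^{4H}$. The same holds for $\psi^\lambda_{a,b}$, whose integral is $Z_{a,b}(\lambda)$. Consequently, $Z_{a,b}\asymp Z_{a,s}Z_{s,b}$ and $\eta_0\psi^\lambda_{0,t}\asymp Z_{0,t}(\lambda)$. This proves (i).

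The conditional law in (ii) has density proportional to $q^\lambda_{a-1}(x_{a-1},x_a)\psi^\lambda_{b,t}(x_b)$ with respect to $\pi^\lambda_{a,b}$. Any two values of this function have ratio at most $\bar\rho^2$, which proves (ii).

Under $\pi^\lambda_{a,b}$, the path is a Markov chain. Its transition at time $s$ dominates $\bar\rho^{-1}$ times the probability measure with density proportional to $\psi^\lambda_{s+1,b}$. For $s<s'$, the covariance of $\tilde h_s$ and $\tilde h_{s'}$ is thus at most $C(1-\bar\rho^{-1})^{s'-s-1}\|\tilde h_s\|_\infty\|\tilde h_{s'}\|_\infty$ in absolute value. Since $\Psi''_{a,b}(\lambda)$ is the variance of $\sum_{s=a}^{b-1}\tilde h_s$, (iii) follows. ∎

#### A.5.2 Proof of Lemma 2

We use a multiplicative form of the usual error decomposition for backward smoothers (see, e.g., Dubarry and Le Corff, 2013). Define functions on the state space by $f^\lambda_a=1$ and

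$$f^\lambda_{s+1}(x)=\frac{\sum_jq_s^\lambda(\xi_s^j,x)f^\lambda_s(\xi_s^j)}{\sum_jq_s(\xi_s^j,x)}.$$

Then $\phi^\lambda_{a,s}(i)=f^\lambda_s(\xi_s^i)$. Any two values of $f_s^\lambda$ have ratio at most $\rho\bar\rho$, which proves the first claim.

Put

$$A_s^\lambda=\frac1N\sum_i(f_s^\lambda\psi^\lambda_{s,b})(\xi_s^i),\qquad\bar g_s=\frac1N\sum_ig_s(\xi_s^i),\qquad U_s^\lambda=\frac{\bar g_sA^\lambda_{s+1}}{A_s^\lambda}.$$

Condition on the particles up to time $s$. Under the law of a free particle at time $s+1$, the function $f^\lambda_{s+1}\psi^\lambda_{s+1,b}$ has mean $A_s^\lambda/\bar g_s$. Therefore $U^\lambda_s$ is an average of $N$ terms in $[c,C]$. One term comes from the frozen particle, and the other $N-1$ are independent with mean one.

The conditional mean of $U^\lambda_s-1$ is thus at most $C/N$ in absolute value, and its second moment is at most $C/N$. A second-order Taylor expansion of $(x/y)^\gamma$ about $(1,1)$ on $[c,C]^2$ gives

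$$\mathbb E_z\big[(U_s^\lambda/U_s^0)^\gamma\mid\xi^{1:N}_{0:s}\big]\le1+C/N.$$

Finally, $A_b^0=1$, so

$$\bar\phi^\lambda_{a,b}=\frac{A_a^\lambda}{A_a^0}\prod_{s=a}^{b-1}\frac{U_s^\lambda}{U_s^0}.$$

By Lemma 1(i), $A_a^\lambda/A_a^0\asymp e^{\Psi_{a,b}(\lambda)}$. Successive conditioning completes the proof. ∎

#### A.5.3 Proof of Proposition 1

All expectations here are conditional on $\boldsymbol\xi$. We use two inequalities for $1\le p\le2$.

First, martingale differences $X_k$ satisfy $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$ (von Bahr and Esseen, 1965). Second, independent nonnegative variables satisfy

$$\mathbb E\Big(\sum_kX_k\Big)^p\le\sum_k\mathbb EX_k^p+\Big(\sum_k\mathbb EX_k\Big)^p.\tag{13}$$

To prove (13), bound $X_k(\sum_lX_l)^{p-1}$ by $X_k^p+X_k(\sum_{l\ne k}X_l)^{p-1}$. Then use independence and Jensen's inequality, and sum over $k$.

**Reduction to one interval.** Normalise the row vector in (8) at each cut. This expresses $\log W$ as a sum of terms $\log(vT_{b-1}\cdots T_a\mathbf 1)$, where $v$ is a probability vector independent of the matrices that follow it. By (7), $T_s\ge cP_s$ entrywise, and $P_s$ is stochastic. Each term is therefore at least $-C(b-a)$.

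It now suffices to show, for an admissible interval $[a,b]$, that

$$\mathcal F:=\max_{a\le b'\le b}\ \sup_v\ \big\{-\mathbb E\log(vT_{b'-1}\cdots T_a\mathbf 1)\big\}\le C\log N,$$

where $v$ ranges over probability vectors. Note that $0\le\mathcal F<\infty$.

Fix $b'$ and $v$, and let $\tau=\lceil\log_2N\rceil$. If $b'-a\le\tau$, the expression in braces is at most $C\tau$. Otherwise put $b''=b'-\tau$.

**Spreading the mass.** Let $u_{b''}=vP_{b'-1}\cdots P_{b''}$. This is a probability vector, and $vT_{b'-1}\cdots T_{b''}\ge c^\tau u_{b''}$.

For any probability vector $u$, (7) and (13) give $\mathbb E\|uP_s\|_2^2\le\|u\|_2^2/M+C/N$. Since $M\ge2$, iteration yields $\mathbb E\|u_{b''}\|_2^2\le C/N$. Jensen's inequality gives $\|u\|_p^p\le\|u\|_2^{2(p-1)}$, and a second application gives

$$\mathbb E\|u_{b''}\|_p^p\le CN^{1-p}.\tag{14}$$

**A moment bound.** For $a\le s<b''$, let $u_s=u_{s+1}T_s$. The total mass $W_s=u_s\mathbf 1$ is a martingale as $s$ decreases, starting from $W_{b''}=1$.

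Given $u_{s+1}$, the coordinate $u_s(j)$ is the sum over $(i,m)$ of the independent variables $M^{-1}u_{s+1}(i)\omega_s(i,j)\mathbb 1\{J_s^{i,m}=j\}$. By (7) and (13),

$$\mathbb E[u_s(j)^p]\le\sum_i\mathbb E[u_{s+1}(i)^p]\,G_s(i,j)+CN^{-p}\,\mathbb EW_{s+1}^p.$$

Iterate this inequality and sum over $j$. Using (14) and $1\le\mathbb EW_s^p\le\mathbb EW_a^p$, we obtain

$$\mathbb E\|u_s\|_p^p\le CN^{1-p}\,\mathbb E[W_a^p]\sum_{s'=s}^{b''}\kappa_{s,s'}.$$

Moreover,

$$W_a-1=\sum_{s=a}^{b''-1}\sum_{i,m}M^{-1}u_{s+1}(i)\{\omega_s(i,J_s^{i,m})-1\}.$$

The summands are martingale differences when ordered by decreasing $s$ and then by $(i,m)$. Put $x=\mathbb E|W_a-1|^p$, which is finite. The von Bahr–Esseen inequality and admissibility give

$$x\le C\sum_{s=a+1}^{b''}\mathbb E\|u_s\|_p^p\le CN^{1-p}S(a,b)\,\mathbb EW_a^p\le Cc_0(1+x).$$

Choose $c_0$ so that $Cc_0\le1/9$. Then $x\le1/8$, and Doob's inequality yields

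$$\mathbb P\Big(\min_{a\le s\le b''}W_s<\frac12\Big)\le2^px\le\frac12.$$

**Restarting.** Let $\sigma$ be the largest $s\ge a$ with $W_s<1/2$, or $\sigma=a$ if there is none. Since $W_s\ge cW_{s+1}$, we have $W_\sigma\ge c/2$. Also,

$$W_a=W_\sigma\cdot(u_\sigma/W_\sigma)\,T_{\sigma-1}\cdots T_a\mathbf 1.$$

The event $\{\sigma=s\}$ and the vector $u_s$ are independent of $T_{s-1},\dots,T_a$. Hence

$$-\mathbb E\log W_a\le C+\mathcal F\,\mathbb P(\sigma>a)\le C+\mathcal F/2.$$

Finally, $vT_{b'-1}\cdots T_a\mathbf 1\ge c^\tau W_a$. Taking the supremum over $b'$ and $v$ gives $\mathcal F\le C\tau+\mathcal F/2$, so $\mathcal F\le C\log N$. ∎

## B. Learning with the PPG surface

*Proof of Theorem 4.* Constants may now depend on $\rho$, $L^q$ and $\Theta$. Under **A3**, every functional (2) satisfies **A1** with $H=L^q\operatorname{diam}\Theta$.

If $|\theta'-\theta|\le r$, Lemma 1(iii) gives $\Psi_{a,b}(2)-2\Psi_{a,b}(1)\le Cr^2(b-a)$. Choose $c$ in $r=c\sqrt{\log M}$ small enough that

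$$\mathsf k_{a,b}(2)\le M^{-(b-a)/2}\qquad\text{whenever }|\theta'-\theta|\le r.\tag{15}$$

**The error of one sweep.** Let $\theta_i^*$ be a measurably chosen maximiser of $V$ on $\{\theta\in\Theta:|\theta-\theta_i|\le r\}$. Define

$$\epsilon_i(\theta)=\widehat V_i(\theta)-V(\theta)+V(\theta_i),\qquad e_i=|\epsilon_i(\theta_i^*)|+\sup_\Theta\epsilon_i.$$

The supremum is nonnegative because $\epsilon_i(\theta_i)=0$. We claim that

$$\mathbb Ee_i\le C(1/N+1/t)\log N.\tag{16}$$

Condition on the earlier sweeps. For $N$ above a constant, Theorem 1 with $p=2$ and (15) give this bound for $|\epsilon_i(\theta_i^*)|$. For smaller $N$, it follows from $|\epsilon_i|\le2H$.

For the supremum, note that $\epsilon_i$ is $2L^q$-Lipschitz. By (6) and Lemma 1(i), $\mathbb Ee^{t\epsilon_i(\theta)}\le Ce^{Ct/N}$ for every $\theta\in\Theta$. Take a $1/N$-net of $\Theta$ with at most $CN^d$ points. Jensen's inequality gives

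$$\mathbb E\sup_\Theta\epsilon_i\le t^{-1}\log(CN^de^{Ct/N})+2L^q/N,$$

which proves (16).

**A packing argument.** Finite termination of exact optimisation over successive balls is known for convex problems (Gruntkowska et al., 2025). Here we use compactness instead of convexity. Since $\theta_{i+1}$ maximises $\widehat V_i$,

$$V(\theta_i^*)-V(\theta_i)-|\epsilon_i(\theta_i^*)|\le\widehat V_i(\theta_{i+1})\le V(\theta_{i+1})-V(\theta_i)+\sup_\Theta\epsilon_i.\tag{17}$$

In particular, $V(\theta_i^*)\le V(\theta_{i+1})+e_i$.

Among the $P+1$ points $\theta_0,\theta_2,\dots,\theta_{2P}$, two are within distance $r$. Call them $\theta_i$ and $\theta_m$, with $m\ge i+2$. Then

$$V(\theta_m)\le V(\theta_i^*)\le V(\theta_{i+1})+e_i.$$

Some $j\in\{i+1,\dots,m-1\}$ therefore satisfies $V(\theta_{j+1})-V(\theta_j)\le e_i$. By (17) and the choice of $\varpi$,

$$V(\theta_\varpi^*)-V(\theta_\varpi)\le\widehat V_\varpi(\theta_{\varpi+1})+e_\varpi\le\widehat V_j(\theta_{j+1})+e_\varpi\le e_i+e_j+e_\varpi\le3\sum_{l<n}e_l.$$

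Taking expectations and applying (16) completes the proof. ∎
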